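# The Length Factor of PFNN under Boundary Refinement: Which Boundary Condition Does It Impose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty-free neural network method (PFNN) imposes Dirichlet conditions through a length factor built by inverse multiquadric interpolation at boundary nodes. We determine the limit of this factor, and of the optimally trained solution, as the nodes are refined. The answer depends on the dimension $d$. For $d=2$ the interpolants collapse to affine least-squares fits, whose zero lines become spurious interior Dirichlet boundaries. For $d\ge3$ they converge to potentials of a charge on the boundary, and we identify the limit problem when these potentials are nondegenerate. For $d=3$ and randomly perturbed nodes, it is the intended problem. For $d\ge4$ the Dirichlet condition turns into a homogeneous Neumann condition wherever the charge is negative, and on a spherical shell the boundary data are lost entirely. A shift of the interpolants restores convergence for $d\ge3$, and we find the sharp size of this shift for $d\ge4$.

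**Keywords:** Deep neural network; Penalty-free method; Length factor; Radial basis function; Riesz potential; Capacity

## 1. Introduction

Neural networks are now widely used as trial functions for boundary-value problems, and the essential boundary conditions are a recurring difficulty. A penalty term, as in the Deep Ritz method [3], is easy to implement but needs tuning. The alternative is to multiply the network by a function that vanishes on the Dirichlet boundary.

Early work wrote this function down explicitly [4]. It was later constructed from splines [5], from auxiliary networks [6] and from R-functions [7]. Sheng and Yang [1, 2] gave a recipe that needs only boundary samples and is formulated in any dimension. The values 0 and 1 are interpolated at $m$ nodes on two boundary segments by inverse multiquadrics, with a shape parameter of order $m^{-1/2}$ in the manner of Franke [10]. However, the analysis in [1] assumes that the resulting length factor vanishes on the whole Dirichlet boundary and nowhere else. An interpolant is only known to vanish at its nodes.

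In this work we ask whether the assumed behavior is recovered as $m\to\infty$. We show that it can fail on the simplest domains in every dimension other than three. The kernel tends to $1/|x|$, so the interpolation coefficients behave like charges. Plane curves have zero capacity for this kernel, and in the plane only the affine part of the interpolant survives. For $d\ge4$ the shape parameter is much smaller than the node spacing, so each node carries a narrow spike. Where the charge is negative, the spikes point down and just reach zero, and the zero set is too small to constrain a function of finite energy. The boundary condition is then lost, even when the length factors converge uniformly to a valid one.

Section 2 describes the setting, and Section 3 states and proves the results. Section 4 compares them with earlier work. Section 5 works out explicit examples, and Section 6 concludes.

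## 2. The PFNN method and its length factor

Let $\Omega\subset\mathbb R^d$ be a bounded connected domain with $C^\infty$ boundary $\Gamma$, surface measure $\sigma$ and inward unit normal $\nu$. Put $n=d-1$. We consider a linear member of the class treated in [1],
$$
-\Delta u+u=b\ \text{ in }\Omega,\qquad u=\varphi\ \text{ on }\Gamma_D,\qquad -\partial_\nu u=\psi\ \text{ on }\Gamma_N,
$$
where $b$ and $\psi$ are square integrable. Its energy is
$$
I[w]=\int_\Omega\Big(\tfrac12|\nabla w|^2+\tfrac12w^2-bw\Big)dx-\int_{\Gamma_N}\psi w\,d\sigma .
$$

The boundary is divided into finitely many segments $\gamma_k$, and $\Gamma_D$ is the union of some of them. The segments are the closures of disjoint relatively open sets $\gamma_k^\circ$, whose relative boundaries, called edges, are Lipschitz or empty. Each Dirichlet segment $\gamma$ has a companion segment $\gamma'$ disjoint from it. We put $K=\gamma\cup\gamma'$ and $K^\circ=\gamma^\circ\cup(\gamma')^\circ$, and we omit the index $k$ when discussing one pair.

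Given nodes $x_1,\dots,x_m\in K$, the interpolant of [1] is
$$
l_m=P_m+v_m,\qquad v_m=\phi_e*a,\qquad a=\sum_i a_i\delta_{x_i},\qquad \phi_e(x)=(e^2+|x|^2)^{-1/2}.
$$
Here $P_m$ is affine, $a$ annihilates affine functions, and $l_m=\mathbf 1_{\gamma'}$ at the nodes. The shape parameter in [1] is $e=1.25R/\sqrt m$, where $R$ is the radius of the smallest ball containing the nodes. Up to an irrelevant normalization, the length factor is
$$
\ell_m=\prod_{\gamma_k\subset\Gamma_D}\Big(1-\big(1-(l_{k,m}-\tau_m)\big)^\mu\Big),
$$
where $\mu$ is a positive integer. The original method has $\tau_m=0$. We allow any shift with $0\le\tau_m\to0$, in order to treat a repair at the same time.

The trial functions are $g+\ell_mf$, where $g$ and $f$ are networks. To isolate the effect of $\ell_m$, we remove every other source of error. We fix $g\in H^1(\Omega)$ with $g=\varphi$ on $\Gamma_D$, evaluate $I$ exactly, and let $f$ range over a class of networks that is dense in $H^1(\Omega)$ [11]. Every minimizing sequence then converges to
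$$
u_m=\arg\min_{w\in g+V_m}I[w],\qquad V_m=\text{the closure of }\ell_mC^\infty(\overline\Omega)\text{ in }H^1(\Omega).
$$

For $G\subset\Gamma$, let $H^1_G$ consist of the functions in $H^1(\Omega)$ whose trace vanishes a.e. on $G$, and let $u_G$ minimize $I$ on $g+H_G^1$. Thus $u=u_{\Gamma_D}$. The function $u_m-g$ is the orthogonal projection of a fixed element of $H^1(\Omega)$ onto $V_m$. Hence $u_m$ is bounded, and $u_m\to u_G$ in $H^1(\Omega)$ under the two conditions of Mosco [12]:

- **(M1)** Every weak limit point of a bounded sequence $w_m\in V_m$ lies in $H^1_G$.
- **(M2)** Every element of $H^1_G$ is the strong limit of a sequence $w_m\in V_m$.

## 3. Theoretical analysis of the length factor

### 3.1. Assumptions and main results

Put $h=m^{-1/n}$. Positive constants $c,C$ are independent of $m$. We assume the following throughout, for each pair of segments.

**(i)** The nodes are at least $c_0h$ apart, and every point of $K$ is within $C_0h$ of a node. The set $K$ lies in no hyperplane, and $e\sqrt m\to e_*\in(0,\infty)$.

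**(ii)** If $d\ge4$, the nodes have a continuous density $\varrho>0$ on $K^\circ$. That is, if $r\to0$ and $r/h\to\infty$, then $B(x,r)$ contains $(1+o(1))\,m\varrho(x)\,\sigma(\Gamma\cap B(x,r))$ nodes, locally uniformly in $x\in K^\circ$.

We use two known results.

**Lemma 1** ([13], Theorems 8.15, 10.21, 12.3 and 13.2). *For $t\ge0$ we have $\widehat\phi_t(\zeta)=c_d|\zeta|^{-n}\beta(t|\zeta|)$, where $\beta(r)$ is the multiple of the Bessel function $r^{n/2}\mathrm K_{n/2}(r)$ with $\beta(0)=1$. Let $\mathcal H_t$ be the Hilbert space with norm $\|v\|_t^2=(2\pi)^{-d}\int|\widehat v|^2/\widehat\phi_t$. For $t>0$ its reproducing kernel is $\phi_t$. Among all interpolants $P+v$ with $P$ affine, $l_m$ minimizes $\|v\|_e$. Moreover,*
$$
\sum_{i,j}\alpha_i\alpha_j\phi_e(x_i-x_j)\ge c\,h^{-1}\beta(Ce/h)\sum_i\alpha_i^2 .\tag{1}
$$

Since $\mathrm K_{n/2-1}\le\mathrm K_{n/2}$, we have $\exp(-r)\le\beta(r)\le1$. In particular $\|v\|_0\le\|v\|_t$, where $\mathcal H_0=\dot H^{n/2}(\mathbb R^d)\subset L^{2d}(\mathbb R^d)$. By (1), nodal values bounded by $\delta$ can be interpolated by a function $v$ with
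$$
\|v\|_e^2\le Cmh\exp(Ce/h)\,\delta^2.\tag{2}
$$

**Lemma 2** (see [14], Chapters 6–8). *For $d\ge3$, the operator $r\mapsto\phi_0*(r\sigma)|_\Gamma$ is a positive definite elliptic pseudodifferential operator of order $1-n$ on $\Gamma$. Its inverse $A$ is a pseudodifferential operator of order $n-1$.*

If $\chi$ is supported in $\Gamma\cap B(z,t)$ and $|\nabla^j\chi|\le C_jt^{-n-j}$ for all $j$, the symbol and kernel bounds for $A$ give
$$
|A\chi(x)|\le C(t+|x-z|)^{1-2n}.\tag{3}
$$

For $d\ge3$, let $l_\infty=P_\infty+v_\infty$ be the unique minimizer of $\|v\|_0$ among the functions $P+v$ with $P$ affine and trace $\mathbf 1_{\gamma'}$ on $K$. Then $v_\infty$ is orthogonal to every function with zero trace on $K$. Therefore
$$
v_\infty=\phi_0*(q\sigma),\qquad q=A(v_\infty|_\Gamma),
$$
and the distribution $q$ is supported in $K$. We call $q$ the *charge*. It is smooth on $K^\circ$ because $A$ is pseudolocal, so $l_\infty$ is continuous away from the edges. Lemma 4 will show that $l_m\to l_\infty$. The following condition says that the limiting length factor has no unintended zeros.

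**(iii)** For each Dirichlet segment, $0<l_\infty<2$ on $\overline\Omega\setminus K$.

**Theorem 1** ($d=2$). *Let $P_*$ be the best affine approximation of $\mathbf 1_{\gamma'}$ in $L^2(K,\sigma)$. Then $l_m\to P_*$ in $L^4(\Omega)$. Every weak limit point of $u_m$ equals $g$ on $\Omega\cap\{P_*=0\}$.*

**Theorem 2** ($d=3$). *Assume (iii), and that $q\ne0$ a.e. on $\gamma^\circ$ for each Dirichlet segment. Let deterministic points $\bar x_i$ and parameters $e$ satisfy (i), and fix $0<c_1<c_0/3$. Draw the nodes $x_i$ independently and uniformly from $K\cap B(\bar x_i,c_1h)$. Then $u_m\to u$ in $H^1(\Omega)$ in probability.*

**Theorem 3** ($d\ge4$). *Assume (iii) and $\tau_m\sqrt m\to0$. For each Dirichlet segment, assume that $\partial_\nu l_\infty>0$ on $\gamma^\circ$ and that $0$ is a regular value of $q|_{\gamma^\circ}$. Put*
$$
\Gamma^\pm=\bigcup_{\gamma_k\subset\Gamma_D}\{x\in\gamma_k^\circ:\ \pm q_k(x)>0\}.
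$$
*Then $u_m\to u_{\Gamma^+}$ in $H^1(\Omega)$. Thus the limit satisfies the Dirichlet condition on $\Gamma^+$ and the homogeneous Neumann condition on $\Gamma^-$. Moreover, $\Gamma^-$ meets every Dirichlet segment that has no edge.*

**Theorem 4** (repair). *If $d\ge3$, (iii) holds and $\tau_m\sqrt m\to\infty$, then $u_m\to u$ in $H^1(\Omega)$.*

### 3.2. The trial spaces

Write $E_m=\{l_m<\tau_m\}$ for one of the interpolants.

**Lemma 3.** *(a) The space $V_m$ contains every Lipschitz function that vanishes near the zero set of $\ell_m$ in $\overline\Omega$.*

*(b) Suppose that $l_m\to l$ in measure on $\Omega$, with $l\ne0$ a.e., and that $w_m\in V_m$ converges weakly to $w$. Then $w\mathbf 1_{\{l<0\}}\in H^1(\Omega)$. If $l>0$ a.e., then $\int_{\Gamma\cap E_m}w_m^2\,d\sigma\to0$.*

*Proof.* In (a), the quotient by $\ell_m$ is Lipschitz and can be approximated in $H^1$ by smooth functions.

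For (b), any $v\in\ell_mC^\infty(\overline\Omega)$ has the form $(l_m-\tau_m)f$ with $f$ smooth. So $v\mathbf 1_{E_m}=\min(l_m-\tau_m,0)f$ has gradient $\mathbf 1_{E_m}\nabla v$ and trace $\mathbf 1_{E_m}v|_\Gamma$. By density this holds for all $v\in V_m$. Hence $w_m\mathbf 1_{E_m}$ converges weakly in $H^1(\Omega)$ to $w\mathbf 1_{\{l<0\}}$. The last assertion follows from the compactness of the trace. □

### 3.3. The limit of the interpolants

Let $\Lambda_t=\sup_{x\in\Gamma}\int_\Gamma\phi_t(x-y)\,d\sigma(y)$. This is bounded for $d\ge3$, and equals $2\log(1/t)+O(1)$ for $d=2$. Schur's test and duality give
$$
\|\phi_t*(r\sigma)\|_t^2\le\Lambda_t\|r\|^2_{L^2(\Gamma)},\qquad \|v\|^2_{L^2(\Gamma)}\le\Lambda_t\|v\|_t^2.\tag{4}
$$

Let $Tx$ be a node nearest to $x\in K$. The functionals $v\mapsto v(Tx)-v(x)$ on $\mathcal H_e$ have the Gram kernel
$$
\phi_e(Tx-Ty)-\phi_e(Tx-y)-\phi_e(x-Ty)+\phi_e(x-y).
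$$
Its modulus is at most $2/e$, and at most $Ch^2(e+|x-y|)^{-3}$ when $|x-y|\ge4C_0h$. So the integral of its modulus in $y$ is $O(m^{-1/2}+h)$. Schur's test yields $\|v\circ T-v\|_{L^2(K)}\le o(1)\|v\|_e$, and therefore
$$
\|l_m-\mathbf 1_{\gamma'}\|_{L^2(K)}\le o(1)\big(\|v_m\|_e+\|P_m\|_{L^2(K)}\big).\tag{5}
$$

*Proof of Theorem 1.* We construct a competitor with affine part $P_*$. Take $r\in C_c^\infty(\mathbb R^2)$ equal to $-P_*$ near $\gamma$ and to $1-P_*$ near $\gamma'$. Put
$$
\delta=e\log^2m,\qquad\lambda=2\log(1/\delta)\sim\log m,\qquad W=\lambda^{-1}\phi_\delta*(r\sigma).
$$
Within $2\delta$ of $K$ we have $|r-W|\le C/\lambda$ and $|\nabla(r-W)|\le C/(\lambda\delta)$. Let $\eta$ be a cutoff supported there, equal to 1 within $\delta$ of $K$, with $|\nabla\eta|\le C/\delta$. The inequality $\|v\|_0^2\le C\|v\|_{L^2}\|\nabla v\|_{L^2}$ gives $\|\eta(r-W)\|_0\le C/\lambda$. By (4), the uniformly bounded functions $F=W+\eta(r-W)$ satisfy
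$$
\limsup\,(\log m)\|F\|_0^2\le\|r\|^2_{L^2(\Gamma)}.
$$

Let $\theta$ be the probability density proportional to $\exp(-\cosh x_1-\cosh x_2)$, and let $\theta_t$ be its dilation to the scale $t=e\log m$. Shifting contours gives $|\widehat\theta(\zeta)|\le\min(1,C\exp(-|\zeta|))$. As $e/t\to0$, it follows that $\|\theta_t*F\|_e\le(1+o(1))\|F\|_0$.

For $x\in K$ the function $F$ is affine on $B(x,\delta)$. Since $\theta$ is even and $\delta/t=\log m$,
$$
|\theta_t*F-F|\le C\exp(-c\,m^{1/\sqrt2})\quad\text{on }K.
$$
Here $e/h=O(\sqrt m)$, so by (2) this error can be corrected at the nodes at exponentially small cost. We use the minimality of $l_m$ and then take the infimum over $r$ to obtain
$$
\limsup\,(\log m)\|v_m\|_e^2\le\|\mathbf 1_{\gamma'}-P_*\|^2_{L^2(K)}.
$$
In particular $v_m\to0$ in $L^4$. Since $\Lambda_e\sim\log m$, (4) and (5) give
$$
\|\mathbf 1_{\gamma'}-P_m\|_{L^2(K)}\le\|\mathbf 1_{\gamma'}-P_*\|_{L^2(K)}+o(1)\big(1+\|P_m\|_{L^2(K)}\big).
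$$
Thus $P_m\to P_*$ by the Pythagorean theorem.

The function $P_*$ is not zero, because its mean on $K$ is positive. If $w$ is a weak limit point of $u_m-g$, then $w\mathbf 1_{\{P_*<0\}}\in H^1(\Omega)$ by Lemma 3. Hence the trace of $w$ on $\Omega\cap\{P_*=0\}$ vanishes. □

For the rest of Section 3 we assume $d\ge3$, so that $e\le Ch$.

**Lemma 4.** *We have $P_m\to P_\infty$, $l_m\to l_\infty$ in $H^1(\Omega)$, and $a\to q\sigma$ as distributions. Moreover,*
$$
\sum_ia_i^2\le Ch,\qquad \Big|\int F\,da\Big|\le C\|F\|_{C^{d+4}},\qquad \sum_{x_i\in\gamma}a_i\to-\|v_\infty\|_0^2.\tag{6}
$$

*Proof.* For smooth $F$ supported in a fixed ball, let $F^\flat$ be its part with frequencies $|\zeta|\le e^{-1/2}$. Then
$$
\|F^\flat\|_e\le(1+o(1))\|F\|_0,\qquad\|F-F^\flat\|_\infty\le Cm^{-1}\|F\|_{C^{d+4}}.\tag{7}
$$
If $P_\infty+F=\mathbf 1_{\gamma'}$ on $K$, then (2), (7) and minimality give $\limsup\|v_m\|_e\le\|F\|_0$.

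Such functions $F\in C_c^\infty$ approximate $v_\infty$ in $\mathcal H_0$. Indeed, after subtracting one of them, we must approximate a function $w$ with zero trace on $K$. Take $w_j\in C_c^\infty$ tending to $w$. Take $t_j\in C^\infty(\Gamma)$ vanishing on $K$ and tending to $w|_\Gamma$ in $H^{(n-1)/2}(\Gamma)$; these exist because the edges are Lipschitz [15, Theorem 3.29]. Then add to $w_j$ a smooth extension of $t_j-w_j|_\Gamma$ of comparable norm. It follows that $\limsup\|v_m\|_e\le\|v_\infty\|_0$.

By (4) and (5), $P_m$ is bounded, and every weak limit point of $(P_m,v_m)$ is admissible in the definition of $l_\infty$. Since $\|v_m\|_0\le\|v_m\|_e$, we conclude that $P_m\to P_\infty$, that $v_m\to v_\infty$ strongly in $\mathcal H_0$, and that $\|v_m\|_e\to\|v_\infty\|_0$. As $n/2\ge1$, this implies convergence in $H^1(\Omega)$.

The first bound in (6) follows from (1), and it gives $\sum|a_i|\le C\sqrt{mh}$. The second follows from this, from (7), and from $|\int F^\flat da|\le\|F^\flat\|_e\|v_m\|_e$. Any distributional limit point $a_\infty$ of $a$ satisfies $\phi_0*a_\infty=v_\infty$, so it equals $q\sigma$. Finally,
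$$
\sum_{x_i\in\gamma}a_i=-\sum_{x_i\in\gamma'}a_i=-\int l_m\,da=-\|v_m\|_e^2.\qquad\square
$$

### 3.4. The interpolants near the nodes

Lemma 4 does not locate the zeros of $l_m$. For this we need the individual coefficients. Put
$$
\epsilon=\frac1{me}\asymp m^{-1/2},\qquad \xi=\epsilon^{1/(n-1)}.
$$
For $d=3$ we have $e\asymp h\asymp\xi=\epsilon$. For $d\ge4$ we have $e\ll h\ll\xi$.

For $d\ge4$, define the spike $\phi^\sharp(x)=\phi_e(x)\eta(|x|/h)$, where $\eta$ is smooth, nonincreasing, equal to 1 near 0, and zero beyond $c_0/3$. For $d=3$, put $\phi^\sharp=0$. Let $\phi^*=\phi_e-\phi^\sharp$ and $l_m^*=P_m+\phi^**a$. Then $|\nabla^k\phi^*(x)|\le C_k(h+|x|)^{-1-k}$, and
$$
(l_m^*-\mathbf 1_{\gamma'})(x_j)=\begin{cases}0,&d=3,\\-\epsilon\,ma_j,&d\ge4.\end{cases}\tag{8}
$$

Fix $N=2d+5$, a small $D_0>0$, and a relatively open set $O$ with $\overline O\subset K^\circ$. Consider points $z_m\to z$ of $\Gamma$ and numbers $M=M_m$ and $D=D_m\le D_0$ such that
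$$
\Gamma\cap B(z_m,D)\subset O,\qquad D/\xi\to\infty,\qquad |a_j|\le CM/m\ \text{ for }x_j\in B(z_m,D).
$$
We assume one of two alternatives, and define $\bar q$ accordingly:

- **(α)** $MD^N\to\infty$, and $\bar q=0$;
- **(β)** $M=1$, $D$ is constant, and $\bar q=q(z)$.

Let $X_m(y)\in\Gamma$ be the point over $\xi y$ in the tangent plane at $z_m$, where $y\in\mathbb R^n$. Write $x_j=X_m(y_j)$ and
$$
L_m=\frac{(l_m^*-\mathbf 1_{\gamma'})\circ X_m}{\epsilon M},\qquad \omega_m=\frac1{M\xi^n}\sum_{x_j\in B(z_m,D)}a_j\delta_{y_j}.
$$
Fix $\chi\in C_c^\infty(\mathbb R^n)$ with integral 1. The *mean* of a measure $\omega$ is $\lim_{R\to\infty}R^{-n}\int\chi(y/R)\,d\omega$.

**Lemma 5.** *The functions $L_m$ are uniformly bounded in $C^1$ on $\{|y|\le D/(4\xi)\}$, and in $C^3$ if $d=3$. Along a subsequence, $L_m\to L$ locally uniformly and $\omega_m\to\omega$ vaguely. The measure $\omega$ has uniformly bounded variation on unit balls and has mean $\bar q$. With $s=\lim e/\xi$ and Fourier transforms taken in $\mathbb R^n$,*
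$$
\widehat L=\widehat\phi_s\,\widehat\omega\quad\text{on }\mathbb R^n\setminus\{0\}.\tag{9}
$$

*Proof.* First, we prove the bounds. The bound on $\omega_m$ follows from the separation of the nodes. Fix $y_0$ with $|y_0|\le D/(4\xi)$ and a large constant $R_0$. Take a smooth cutoff at scale $D$, equal to 1 on $B(z_m,D/2)$ and supported in $B(z_m,D)$. On $B(y_0,R_0)$, split $L_m$ into three parts.

- The nodes with $|y_j-y_0|\le2R_0$ contribute to the $k$-th derivatives at most
$$
\frac{C\xi^k}{\epsilon m}\sum_j(h+|x-x_j|)^{-1-k}.
$$
For $n\ge3$ and $k\le1$, this is at most $C\xi^{n-1}/\epsilon=C$. For $n=2$ it is bounded for every $k$, because there are boundedly many terms.
- For the other nodes weighted by the cutoff, the same expression is bounded when $k\ge n$. For $k=n$, the nodes with $|y_j-y|\ge R$ contribute $O(1/R)$.
- The remaining part, including $P_m$ and the constant datum, has $x$-derivatives of order at most $n+1$ bounded by $CD^{-N}$, by (6). Its contribution to the derivatives of $L_m$ of orders $n$ and $n+1$ is at most $C\xi^n/(\epsilon MD^N)\le C\xi$.

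By (8), the sum of the last two parts is bounded at the nodes in $B(y_0,R_0)$. It differs by $O(1)$ in $C^n$ from its Taylor polynomial of degree $n-1$. If $R_0$ is large, Markov's inequality bounds this polynomial on the ball in terms of its values at the nodes. This proves the bounds on $L_m$, and compactness follows.

We then prove (9). The kernels $\xi\phi^*(X_m(y)-X_m(y'))$ tend to $\phi_s(y-y')$ off the diagonal and are dominated by $|y-y'|^{-1}$. We cut off $\omega_m$ at radius $R$, let $m\to\infty$, and let $R\to\infty$ using the $O(1/R)$ bound. This gives
$$
\int L\,\partial^\alpha F\,dy=\int\phi_s*\partial^\alpha F\,d\omega\qquad(|\alpha|=n)
$$
for $F\in C_c^\infty$, and hence for Schwartz functions $F$. This implies (9).

Finally, we compute the mean. Let $t=R\xi$ with $R\ge1$, define $\chi_t$ on $\Gamma$ by $\chi_t(X_m(y))=t^{-n}\chi(y/R)$, and put $l_m^0=P_m+\phi_0*a$. Lemma 2 gives
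$$
\int\chi_t\,da-\int\chi_tq\,d\sigma=\int(A\chi_t)(l_m^0-l_\infty)\,d\sigma-\int\chi_tA(P_m-P_\infty)\,d\sigma.\tag{10}
$$
The last term tends to zero. Since $0\le\phi_0-\phi_e\le\min(|x|^{-1},e^2|x|^{-3})$, we have $\|l_m^0-l_m\|_{L^1(\Gamma)}\le Ce\sum|a_j|\to0$. Thus $l_m^0\to l_\infty$ in $L^1(\Gamma)$.

On each surface ball of radius $\xi$ that meets $B(z_m,D/5)$, the average of $|l_m^0-l_m^*|$ is at most
$$
CM(h^{n-1}+e^2/h)+Ce^2D^{-3}\sum|a_j|\le C\epsilon M.
$$
The two terms come from the nodes inside and outside $B(z_m,D)$. On the same balls $|l_m^*-l_\infty|\le C\epsilon M$, by the bound on $L_m$. By (3), the first term on the right of (10) is therefore at most
$$
C\epsilon Mt^{1-n}+o(1)D^{1-2n}\le M\big(CR^{1-n}+o(1)\big)
$$
in modulus. Divide (10) by $M$, let $m\to\infty$, and then let $R\to\infty$. □

For $d=3$ we need a uniqueness theorem for the rescaled problem.

**Lemma 6.** *Let $Y=\{y_j\}\subset\mathbb R^2$ be separated and relatively dense, and let $\omega=\sum\omega_j\delta_{y_j}$ have bounded coefficients and mean zero. If $L\in C_b^2(\mathbb R^2)$ satisfies (9) with $s>0$ and vanishes on $Y$, then $\omega=0$.*

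*Proof.* Let $p_t$ be the Poisson kernel, so that $\widehat p_t=\exp(-t|\zeta|)$ and $\widehat\phi_t=2\pi|\zeta|^{-1}\widehat p_t$. Put $p=p_{s/2}$ and $\kappa(y)=(1+|y|)^{-3}$, and let
$$
U=L+(\phi_{s/2}-\phi_s)*\omega\in C_b^2.
$$
Let $\theta(y)=\exp(-|y|^2/\delta^2)$. The kernel $\Theta$ with $\widehat\Theta=\widehat\theta/\widehat\phi_{s/2}$ satisfies $|\Theta|\le C_\delta\kappa$, because its symbol is a Schwartz function plus $|\zeta|$ times a Schwartz function. We have
$$
p*U=L,\qquad(-\Delta)^{1/2}U=2\pi\,p*\omega,\qquad\Theta*U=\theta*\omega.\tag{11}
$$
Indeed, in each identity the difference of the two sides is bounded, has spectrum in $\{0\}$, and has mean zero.

We use the weight $w=p_R\asymp R(R+|y|)^{-3}$ with $R\ge1$. It satisfies $w(y)\le(1+|y-y'|)^3w(y')$ and $|(-\Delta)^{1/2}w|=|\partial_Rp_R|\le2w/R$. Splitting at $|y-y'|=(R+|y|)/2$ gives
$$
\int|w(y)-w(y')|\,\kappa(y-y')\,dy'\le\delta_Rw(y),\qquad \delta_R=\frac{C\log(2+R)}R,\tag{12}
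$$
and the same bound holds for the sum over $y'\in Y$. Put $J=\int wU^2<\infty$.

Fix $\delta$ so small that the matrix $(\theta(y_i-y_j))$ is within $1/2$ of the identity on $\ell^2(Y,w)$ for all $R\ge1$. The third identity in (11), the Cauchy–Schwarz inequality and (12) give
$$
\sum_jw(y_j)\omega_j^2\le CJ.\tag{13}
$$

Next, consider
$$
Q(y)=\frac1{2\pi}\int\frac{(U(y)-U(y'))^2}{|y-y'|^3}\,dy'=2U(-\Delta)^{1/2}U-(-\Delta)^{1/2}(U^2).
$$
Since $p*U$ vanishes on $Y$, we have $U(y)=\int(U(y)-U(y'))p(y_j-y')\,dy'$ for the point $y_j$ nearest to $y$. Hence $U^2\le CQ$. For the same reason,
$$
\int wQ=4\pi\sum_j\omega_j\int\big(w(y)-w(y_j)\big)U(y)\,p(y-y_j)\,dy-\int U^2(-\Delta)^{1/2}w.
$$
By (12) and (13), we obtain $J\le C\delta_RJ$. Thus $J=0$ for large $R$, and $\omega=0$ by (13). □

**Lemma 7.** *On every compact set $S\subset K^\circ$,*
$$
|a_i|\le C/m,\qquad|l_m^*-\mathbf 1_{\gamma'}|\le C\epsilon,\qquad|\nabla_\Gamma l_m^*|\le C\epsilon/\xi .
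$$
*If $d=3$, then also $|\nabla_\Gamma^2l_m|\le C/h$ on $S$. If $d\ge4$, then $ma_i-q(x_i)/\varrho(x_i)\to0$ uniformly for $x_i\in S$.*

*Proof.* We first identify the limit in Lemma 5 when $d\ge4$. By (8) and (ii), $\omega=-\varrho(z)L\,dy$. Then (9) reads $(1+\varrho(z)\widehat\phi_0)\widehat L=0$ away from the origin, where $\widehat\phi_0>0$. The bounded function $L$ is therefore constant, and the mean of $\omega$ gives
$$
L=-\bar q/\varrho(z).\tag{14}
$$

Now let $d\ge3$ and $O\supset S$, and put $D_i=\min(D_0,\operatorname{dist}(x_i,\Gamma\setminus O))$. Suppose that $\max_im|a_i|D_i^N\to\infty$ along a subsequence. At a maximizing index take $z_m=x_i$, $M=m|a_i|$ and $D=D_i/2$. Then $m|a_j|\le2^NM$ in $B(z_m,D)$. Also $M\le Cm$ by (6), so $D\ge cm^{-1/N}\gg\xi$. Thus (α) holds.

If $d\ge4$, then (14) gives $L=0$, whereas $|L(0)|=1$ by (8). If $d=3$, we pass to a subsequence along which the rescaled nodes converge locally. Lemma 6 gives $\omega=0$, whereas $|\omega(\{0\})|=\lim 1/(m\xi^2)>0$. Both cases are impossible, so $ma_i$ is bounded on compact subsets of $O$.

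Consequently (β) applies to any convergent sequence $z_m\in S$. The other assertions follow from Lemma 5, (8) and (14). □

### 3.5. Proofs of Theorems 2–4

Let $\mathcal V$ be the closed space of strong limits of sequences $w_m\in V_m$. Call $x\in\overline\Omega$ *free* if all smooth functions supported in some neighborhood of $x$ lie in $\mathcal V$.

**Lemma 8.** *Assume (iii).*

*(a) Every point of $\overline\Omega$ outside $\Gamma_D$ and the edges is free.*

*(b) Let $G\subset\Gamma$ be relatively open, and let $\Sigma\subset\Gamma$ be a compact set of $\sigma$-finite $(d-2)$-dimensional measure. If all points outside $G\cup\Sigma$ are free, then (M2) holds for $G$.*

*Proof.* (a) Near such a point, all the functions $l_{k,\infty}$ take values in a compact subinterval of $(0,2)$. Take $\eta\in C_c^\infty(0,2)$ equal to 1 on that interval. For smooth $F$ supported near the point, $F\prod_k\eta(l_{k,m}-\tau_m)$ lies in $V_m$ by Lemma 3, and it tends to $F$ by Lemma 4.

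(b) The set $\Sigma$ has zero $H^1$-capacity [16, Section 4.7]. By truncation and multiplication with capacitary cutoffs, the elements of $H_G^1$ that vanish near $\Sigma$ are dense in $H^1_G$. A partition of unity splits such an element into pieces supported near free points and pieces in $H_0^1(\Omega)$. Both kinds lie in $\mathcal V$, since all interior points are free. □

Taking $\Sigma$ to be the union of the edges shows that (iii) implies (M2) for $\Gamma_D$.

*Proof of Theorem 4.* The spikes have disjoint supports, so Lemma 7 gives $|l_m|\le C\epsilon$ on each compact $S\subset\gamma^\circ$. Hence $S\subset E_m$ for large $m$, and Lemma 3(b) gives (M1) for $\Gamma_D$. □

*Proof of Theorem 3.* Let $y$ lie in a compact subset of $\gamma^\circ\cap\{\pm q>0\}$, let $x_i$ be a nearest node, and put $r=|y-x_i|\le C_0h$. Since $l_m(x_i)=0$,
$$
l_m(y)=-a_i\big(1/e-\phi^\sharp(y-x_i)\big)+l_m^*(y)-l_m^*(x_i).
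$$
Lemma 7 gives $\pm ma_i\ge c$ and $|l_m^*(y)-l_m^*(x_i)|\le C\epsilon h/\xi=o(\epsilon)$. Therefore
$$
\mp l_m(y)\ge c\,\epsilon\min(1,r^2/e^2)-o(\epsilon).\tag{15}
$$

First, consider $\Gamma^+$. By (15), $E_m$ covers any compact part of $\gamma^\circ\cap\{q>0\}$, except for a set of area $O(me^n)=o(1)$. Lemma 3(b) and the compactness of the trace give (M1) for $\Gamma^+$.

We then show that each $z\in\gamma^\circ$ with $q(z)<0$ is free. In a neighborhood of $z$ in $\mathbb R^d$ we have $l_m^*\to l_\infty$ in $C^1$. Indeed, by Lemma 7 the nodes within distance $\delta$ of the evaluation point contribute $O(\delta^{n-2})$ to the value and the gradient. The same holds for $q\sigma$. After a smooth cutoff, the contribution of the other nodes converges uniformly by Lemma 4.

Let $x=y+t\nu(y)$, with $y\in\Gamma$ near $z$ and $t\ge0$ small. Since $\partial_\nu l_\infty(z)>0$, we have $\partial_tl_m^*\ge c$. The smoothness of $\Gamma$ gives $\nu(y)\cdot(x-x_j)\ge-C|x-x_j|^2$. The spike $\phi^\sharp$ is radially nonincreasing with $|x||\nabla\phi^\sharp(x)|\le C/e$, and $-C/m\le a_j<0$ near $z$. Hence $\partial_t[a_j\phi^\sharp(x-x_j)]\ge-C\epsilon$. Integrating in $t$ and using (15), we find
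$$
l_m(x)\ge ct+c\,\epsilon\min(1,r^2/e^2)-o(\epsilon).
$$
Recall that $\tau_m=o(\epsilon)$ and $\epsilon\asymp e$. Near $z$, the set $\overline\Omega\cap\{l_m\le\tau_m\}$ is therefore contained in balls $B(x_i,r_m)$ with $r_m=o(m^{-1/2})$. Also $l_m<1$ there.

Let $\eta_m$ be a cutoff that vanishes on the balls $B(x_i,2r_m)$ and equals 1 outside the balls $B(x_i,3r_m)$. Since $d\ge4$,
$$
\|1-\eta_m\|_{H^1(\Omega)}^2\le Cmr_m^{d-2}\to0.
$$
We treat the other factors of $\ell_m$ as in Lemma 8(a) and multiply by $\eta_m$. This shows that $z$ is free.

Now apply Lemma 8(b), with $\Sigma$ the union of the edges and the sets $\gamma_k^\circ\cap\{q_k=0\}$. It gives (M2) for $\Gamma^+$, so $u_m\to u_{\Gamma^+}$.

Finally, suppose that $\gamma$ has no edge. Then no affine function equals $\mathbf 1_{\gamma'}$ on $K$, so $v_\infty\ne0$. By (6), $\int_\gamma q\,d\sigma=-\|v_\infty\|_0^2<0$, and $\Gamma^-$ meets $\gamma$. □

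*Proof of Theorem 2.* Every realization of the nodes satisfies (i) with fixed constants, also after one node is deleted. So the preceding lemmas apply, and only (M1) remains. Let $S\subset\gamma^\circ\cap\{q\ne0\}$ be compact. We claim that
$$
\lim_{\lambda\to0}\ \limsup_{m\to\infty}\ \max_{\bar x_i\in S}\ \mathbb P\big(|\nabla_\Gamma l_m(x_i)|\le\lambda\big)=0.\tag{16}
$$

Suppose not. Along a subsequence there are $\lambda_m\to0$, indices $i=i(m)$, and positions of the other nodes for which the conditional probability of $|\nabla_\Gamma l_m(x_i)|\le\lambda_m$ stays above a positive constant. Let $l'$ be the interpolant at the other nodes. Apply Lemma 5 to $l'$, in case (β) with $z_m=\bar x_i$.

Then $L_m\to L$ in $C^2_{\rm loc}$, and $L$ vanishes on the limit set $Y$ of the rescaled nodes. The measure $\omega$ is carried by $Y$ and has mean $q(z)\ne0$. Also $L$ is real analytic, because the series $\nabla^2L=\sum\omega_j\nabla^2\phi_s(\cdot-y_j)$ converges in a complex neighborhood of $\mathbb R^2$.

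Let $\mathcal N$ be the Hilbert space of functions $P+v$, with $P$ affine, that vanish at the other nodes, normed by $\|v\|_e$. Let $k$ be its reproducing kernel. By minimality, placing the remaining node at $x$ gives
$$
l_m=l'-l'(x)\,k(\cdot,x)/k(x,x).
$$
Put $\Pi_m(y)=\xi\,k(X_m(y),X_m(y))$. Differentiating at $x=X_m(y)$, and using $\xi=\epsilon$, we obtain
$$
|2\Pi_m\nabla L_m-L_m\nabla\Pi_m|(y)\le C\,\Pi_m(y)\,|\nabla_\Gamma l_m(x)|.\tag{17}
$$

We need two properties of $\Pi_m$. The Fourier formula for $\|v\|_e$ shows that unit vectors of $\mathcal N$ extend holomorphically to $|\operatorname{Im}x|<e/4$, with the bound $Ce^{-1/2}$ near $\Gamma$. Here the affine part is controlled by the nodal values of $v$. By Montel's theorem, a subsequence of $\Pi_m$ converges in $C^2_{\rm loc}$ to a real analytic function $\Pi\ge0$.

Further, the Hessian of $\Pi$ is positive definite at each $y_0\in Y$. To see this, work in rescaled ambient coordinates, with the nodes $y_{0,m}\to y_0$. Let $\theta(y)=\exp(-|y|^2/\delta^2)$ and let $\mathbf t$ be a unit vector. The nodal values of $\mathbf t\cdot(y-y_{0,m})\,\theta(y-y_{0,m})$ have $\ell^1$-norm $O(\exp(-c/\delta^2))$. For small fixed $\delta$, the interpolation matrix of $\theta$ is within $1/2$ of the identity on $\ell^1$. Subtracting the Gaussian interpolant gives a function $W$ that vanishes at the nodes, is bounded in $C^2$, and has $\partial_{\mathbf t}W(y_{0,m})\ge1/2$. In the original coordinates its squared norm in $\mathcal N$ is at most $C\xi$. Hence $\Pi_m\ge cW^2$, and $\Pi(y_0+t\mathbf t)\ge ct^2$ for small $t$.

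By (17), the analytic function $2\Pi\nabla L-L\nabla\Pi$ vanishes on a set of positive measure, and so vanishes identically. Thus $L^2/\Pi$ is locally constant where $\Pi>0$, and by analyticity $L^2=\alpha\Pi$ on $\mathbb R^2$ for a constant $\alpha$. At $y_0$, the Hessian of $L^2$ has rank at most one, while that of $\Pi$ has rank two. Hence $\alpha=0$ and $L=0$. By (9), the atomic measure $\omega$ is a polynomial, so it vanishes. This contradicts $q(z)\ne0$ and proves (16).

Finally, cover $S$ by surface balls $B_i$ of radius $Ch$ about the points $\bar x_i$, with bounded overlap. Call $B_i$ good if $|\nabla_\Gamma l_m(x_i)|>\lambda$, and bad otherwise. Since $|\nabla^2_\Gamma l_m|\le C/h$, the set $E_m$ occupies a fraction at least $c\lambda^2$ of a good ball. Consequently
$$
\int_{B_i}w^2\le C\lambda^{-2}\Big(\int_{B_i\cap E_m}w^2+h\,|w|^2_{H^{1/2}(B_i)}\Big).
$$
On the bad balls we use the embedding $H^{1/2}(\Gamma)\subset L^4(\Gamma)$. With Lemma 3(b), we get
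$$
\sup_{w\in V_m,\ \|w\|_{H^1}\le1}\int_Sw^2\,d\sigma\le\lambda^{-2}o(1)+C\Big(\frac{\#\{\text{bad balls}\}}m\Big)^{1/2}.
$$
By (16), applied to a slightly larger compact set, the left side tends to zero in probability. Countably many sets $S$ exhaust $\Gamma_D$ up to a null set. So every subsequence has a further subsequence along which (M1) holds almost surely, and the theorem follows. □

We add two remarks. First, the hypotheses on $l_\infty$ and $q$ in Theorem 2 hold on every smooth domain if the affine part of the interpolant is replaced by a constant. The proofs above are unchanged by this replacement. For $d=3$ the norm $\|\cdot\|_0^2$ is a multiple of the Dirichlet integral, so truncation gives $0\le l_\infty\le1$. The strong maximum principle then gives (iii), and Hopf's lemma gives $q<0$ on $\gamma^\circ$.

Second, a sign condition such as (iii) is necessary. If $l_\infty$ changes sign in $\Omega$, then Lemma 3(b) excludes every limit for which $u-g$ is smooth and nowhere zero in $\Omega$.

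## 4. Comparison with other results

The convergence analysis in [1], and the error estimates for exactly imposed boundary values in [8, 9], start from trial functions that vanish on the Dirichlet boundary. Our results concern the step before this, in which the factor is computed from samples. Karki, Krishnamurthy and Ganapathysubramanian [17] analyze learned level-set functions, with the Dirichlet problem posed on the perturbed domain. PFNN integrates over the true domain, so the part of the zero set outside $\overline\Omega$ imposes nothing. This is why uniform convergence of the factor is not enough. Langer [18] obtains non-uniqueness from losses evaluated at finitely many points. Here the energy is exact, $u_m$ is unique, and its limit in Theorem 3 solves a different well-posed problem.

In approximation theory, Fuselier and Wright [19] estimate the error of kernel interpolation on a submanifold for a fixed kernel. Buhmann [20] treats kernels scaled with the spacing of a full lattice. Our problem combines nodes on a hypersurface with a shrinking shape parameter, and it requires the sign of the error between the nodes. We know of no earlier version of Theorem 1 or of the coefficient asymptotics in Lemma 7.

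Several ideas in the proofs come from earlier work. That many small obstacles disappear when their total capacity is small goes back to Rauch and Taylor [21]; see also Cioranescu and Murat [22]. In those works the obstacles are prescribed, while here they are produced by the interpolation system. Band-limited comparison functions are used in [23]. The observation that a narrow spike in a kernel acts as a ridge term, visible in (8), is central to [24]. The blow-up argument follows the pattern of Gidas and Spruck [25], and the identity for $Q$ in Lemma 6 is that of Córdoba and Córdoba [26].

## 5. Examples

The examples below are exact consequences of the theorems; no computation is involved. In all of them $b=0$, $\psi=0$, $\varphi=g=1$ and $\tau_m=0$. The true solution satisfies $0<u<1$ in $\Omega$.

| Case | Dimension | Domain | Limit of $l_m$ | Limit of $u_m$ |
|---|---|---|---|---|
| 1 | 2 | strictly convex | affine | every limit point equals 1 on a chord |
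| 2 | 3 | spherical shell | harmonic | $u$, for perturbed nodes |
| 3 | $\ge4$ | spherical shell | Riesz potential | $0$ |

### 5.1. Strictly convex plane domains

Let two Dirichlet arcs $\gamma,\gamma'$ be each other's companions. Their interpolants tend to $P_*$ and $1-P_*$. By strict convexity, some affine function is positive on $\gamma$ and negative on $\gamma'$. The residual $P_*-\mathbf 1_{\gamma'}$ is orthogonal to it. If $0\le P_*\le1$ on $K$, their product is nonnegative, so the residual must vanish. This is impossible on curved arcs.

Hence $P_*$ or $1-P_*$ takes a negative value on $K$. Both have positive mean on $K$, so one of them vanishes on a chord of $\Omega$. By Theorem 1, no subsequence of $u_m$ converges to $u$ in $L^2(\Omega)$.

For the unit disk divided into four equal arcs, the arc $|\arg x|\le\pi/4$ gives
$$
P_*=\frac12-\frac{2\sqrt2}{\pi+2}\,x_1 .
$$
The four spurious chords lie at distance $(\pi+2)/(4\sqrt2)\approx0.909$ from the center.

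### 5.2. A shell in three dimensions

Let $\Omega=\{1<|x|<2\}$, and take the two spheres as Dirichlet segments and mutual companions. To have four segments, as in [1], one may add two small Neumann holes; this changes neither the interpolants nor the conclusions.

Let $U_t$ be the potential, for the kernel $1/|x|$, of the uniform probability measure on the sphere of radius $t$. By symmetry and (6), the limit for the inner sphere in any dimension $d\ge3$ is
$$
l_\infty=\text{const}+\alpha(U_2-U_1),\qquad\alpha>0 .
$$
The limit for the outer sphere is $1-l_\infty$. In both cases the charge is a negative constant on the sphere where the datum is 0.

For $d=3$ we have $l_\infty=2-2/|x|$ in $\Omega$. Theorem 2 applies, and $u_m\to u$ in probability.

### 5.3. A shell in four or more dimensions

Take the same shell with $d\ge4$. Nodes satisfying (i) and (ii) are obtained, for example, by radially projecting a uniform grid on the surface of a cube. Since $-\Delta|x|^{-1}=(d-3)|x|^{-3}$, the divergence theorem gives
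$$
-|\mathbb S^{d-1}|\,r^{d-1}U_t'(r)=(d-3)\int_{B(0,r)}|x-y|^{-3}dx,\qquad|y|=t.
$$
The right side decreases strictly in $t$, so $l_\infty'(r)>0$ on $[1,2]$. All hypotheses of Theorem 3 hold, and $\Gamma^-=\Gamma_D$.

By Lemma 4 and the $C^1$ estimate in the proof of Theorem 3, $\ell_m$ converges uniformly on $\overline\Omega$. Its limit is positive in $\Omega$ and vanishes to first order on both spheres. Nevertheless,
$$
u_m\to0\quad\text{in }H^1(\Omega),
$$
so the relative error tends to 100%. The same happens for every shift with $\tau_m\sqrt m\to0$, whereas $u_m\to u$ if $\tau_m\sqrt m\to\infty$.

## 6. Conclusion

We have described what the PFNN length factor imposes under boundary refinement. It creates interior constraints in the plane. Under nondegeneracy conditions, it imposes the intended condition for perturbed nodes in three dimensions, and in higher dimensions it does so only where the limiting charge is positive. For $d\ge3$, subtracting a constant $\tau_m$ with $m^{-1/2}\ll\tau_m\ll1$ restores convergence under (iii), without a penalty term.

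The results concern smooth domains and optimal training, with the network size sent to infinity before the number of nodes. They do not conflict with the fixed-size experiments in [1], and they do not affect parallel flat segments, for which the interpolant is exactly affine. It remains open to determine the sign of the charge on general segments with edges, and the network size at which the loss of the boundary condition becomes visible.

## References

[1] H. Sheng, C. Yang, PFNN: A penalty-free neural network method for solving a class of second-order boundary-value problems on complex geometries, arXiv:2004.06490.

[2] H. Sheng, C. Yang, PFNN-2: A domain decomposed penalty-free neural network method for solving partial differential equations, arXiv:2205.00593.

[3] W. E, B. Yu, The Deep Ritz method, Commun. Math. Stat. 6 (2018).

[4] I. E. Lagaris, A. Likas, D. I. Fotiadis, Artificial neural networks for solving ordinary and partial differential equations, IEEE Trans. Neural Netw. 9 (1998).

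[5] K. S. McFall, J. R. Mahan, Artificial neural network method for solution of boundary value problems with exact satisfaction of arbitrary boundary conditions, IEEE Trans. Neural Netw. 20 (2009).

[6] J. Berg, K. Nyström, A unified deep artificial neural network approach to partial differential equations in complex geometries, Neurocomputing 317 (2018).

[7] N. Sukumar, A. Srivastava, Exact imposition of boundary conditions with distance functions in physics-informed deep neural networks, Comput. Methods Appl. Mech. Engrg. 389 (2022).

[8] J. Müller, M. Zeinhofer, Notes on exact boundary values in residual minimisation, arXiv:2105.02550.

[9] N. Tepakbong, J. Fan, X. Zhou, D.-X. Zhou, $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems, arXiv:2607.19167.

[10] R. Franke, Scattered data interpolation: tests of some methods, Math. Comp. 38 (1982).

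[11] K. Hornik, Approximation capabilities of multilayer feedforward networks, Neural Networks 4 (1991).

[12] U. Mosco, Convergence of convex sets and of solutions of variational inequalities, Adv. Math. 3 (1969).

[13] H. Wendland, Scattered Data Approximation, Cambridge University Press, 2005.

[14] G. C. Hsiao, W. L. Wendland, Boundary Integral Equations, Springer, 2008.

[15] W. McLean, Strongly Elliptic Systems and Boundary Integral Equations, Cambridge University Press, 2000.

[16] L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.

[17] S. Karki, A. Krishnamurthy, B. Ganapathysubramanian, Neural geometry for PDEs: regularity, stability, and convergence guarantees, arXiv:2602.02271.

[18] A. Langer, Non-uniqueness of solutions in neural variational methods, arXiv:2605.08877.

[19] E. Fuselier, G. B. Wright, Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates, SIAM J. Numer. Anal. 50 (2012).

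[20] M. D. Buhmann, Multivariate cardinal interpolation with radial-basis functions, Constr. Approx. 6 (1990).

[21] J. Rauch, M. Taylor, Potential and scattering theory on wildly perturbed domains, J. Funct. Anal. 18 (1975).

[22] D. Cioranescu, F. Murat, A strange term coming from nowhere, in: Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, 1997.

[23] F. J. Narcowich, J. D. Ward, H. Wendland, Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions, Constr. Approx. 24 (2006).

[24] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart, Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension, NeurIPS, 2023.

[25] B. Gidas, J. Spruck, A priori bounds for positive solutions of nonlinear elliptic equations, Comm. Partial Differential Equations 6 (1981).

[26] A. Córdoba, D. Córdoba, A pointwise estimate for fractionary derivatives with applications to partial differential equations, Proc. Natl. Acad. Sci. USA 100 (2003).
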